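\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[1]
\title{\bfseries\Large Unconditional Output Stability\\
for Mid-Prefill Context Pruning,\\ with Optimal Token Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
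The stability theorem of EntroPrefill bounds the first-token error of context pruning by $S\eta$. Here $S$ is a constant of the network, and $\eta$ is the largest attention mass that a retained row of the unpruned deep layers places on deleted tokens. The pruner does not observe $\eta$, and $\eta$ can be close to one for every small retained set. We extend that theorem, with the same constants, to random weighted pruning, and use the extension to remove the condition on $\eta$. Suppose $D$ layers are pruned and the logits within an attention row differ by at most $\ln\kappa$; the original norm bounds always supply such a $\kappa\ge2$. Retaining $O(D\kappa\ln\kappa/\eps^2)$ chunks, each with one scalar attention bias, then gives root-mean-square error at most $\eps S$ on every prompt and at every decoding step. The budget is independent of prompt length and model width. For $D\ge2$, large $\kappa$, and small $\eps$, it is optimal up to an absolute constant among rules that do not inspect the deep layers. Without the bias, the optimal budget at fixed depth is $\Theta(\kappa^D/\eps^2)$, even for a rule that knows the entire unpruned computation. These are worst-case statements, and we report no experiments.
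\end{abstract}

\section{Introduction \& Related Work}

Mid-prefill pruning runs the first blocks of a transformer on the whole prompt and the remaining $D$ blocks on a subset of it \citep{fu2024,long2025}. EntroPrefill analyzes this operation for pre-normalized causal networks \citep{entroprefill}. Its main result, Theorem~6.2, propagates discarded attention mass through the deep blocks and bounds the change in the first-token logits. The mass is taken from the unpruned deep layers and maximized over all retained rows, so a further assumption is needed to control it. Even exact knowledge of it may not help. Under uniform attention, keeping $m$ of $T$ tokens discards mass $1-m/T$ at the last row, and the bound is nearly trivial when $m\ll T$.

For a single attention layer, sampling and discrepancy methods avoid this obstacle. Chen et al.\ show that $O(\kappa/\eps^2)$ uniform samples approximate one head at a fixed query when the logit range is $\ln\kappa$, and they prove lower bounds for query-oblivious eviction \citep{chen2026}. Attention coresets give dimension-dependent guarantees for all bounded queries at once \citep{liberty2026,cohen2026}, and Express maintains a changing coreset under a causal mask \citep{gong2026}. Inverse-probability weights \citep{horvitz1952} have been applied to cache eviction \citep{xie2026,geh2026}. They amount to a logarithmic attention bias, a device also used in token merging \citep{bolya2023}. We claim no novelty for sampling or for this bias. The cited guarantees take the keys and values as given. In a pruned deep network, the keys and values are themselves computed from the sample.

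Several works do treat depth. Bohbot et al.\ and Chen, Lin, Liu, and Rigollet bound the distance to an infinite-context limit for tokens drawn independently from a population \citep{bohbot2025,chaos2026}. Closest to our setting, Izzo, Nichani, and Lee simulate a two-layer causal transformer over a finite alphabet by a random subsequence of length about $m$, with error of order $m^{-1/3}$ in their simulation lemma \citep{izzo2025}. Their model also permits local logits that grow with position, which a fixed $\kappa$ does not cover. We know of no earlier matching upper and lower bounds for pruning a causal network of arbitrary depth on an arbitrary prompt.

This paper makes four contributions. First, Theorem~\ref{thm:main} extends the EntroPrefill bound to random weights. It contains the original bound as a special case and needs no union bound over rows, heads, or layers. Second, Theorem~\ref{thm:weighted} gives an unconditional guarantee with $O(D\kappa\ln\kappa/\eps^2)$ chunks, and Corollary~\ref{cor:generation} extends it to whole generated sequences. Third, Theorems~\ref{thm:deletion} and~\ref{thm:lower-deletion} show that plain deletion, the operation used by EntroPrefill, has optimal budget $\Theta(\kappa^D/\eps^2)$ at fixed $D$. One scalar per chunk therefore changes the dependence on depth from exponential to linear. Fourth, Theorem~\ref{thm:lower-weighted} shows that the weighted budget is optimal for shallow selection rules, including its factors $D$ and $\ln\kappa$. At fixed $D\ge2$ and small $\eps$, it is optimal among all selection rules.

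\section{Problem Formulation}

\subsection{Blocks and constants}

We use the model of \citep{entroprefill}. The prompt occupies positions $[T]$ and consists of protected tokens, including position $T$, and disjoint intervals called candidate chunks. Any fixed continuation may be appended, and its positions are protected. The $L$ blocks are
\[
 B_l(X)=X+O_l\operatorname{Attn}_l(N_l(X)),\qquad
 F_l(X)=B_l(X)+\operatorname{MLP}_l(\overline N_l(B_l(X))),
\]
with causal softmax attention and head dimension $d$. Grouped-query attention and RoPE at the original positions are allowed. The unpruned \emph{reference run} has states $X^l$ and attention rows $A^{l,h}_u$. Pruning occurs after block $l^*\ge0$, and the remaining $D=L-l^*\ge1$ blocks are called deep. The first $l^*$ blocks use the full context, also for continuation tokens.

Let $c_l$, $\bar c_l$, and $f_l$ be Lipschitz constants of $N_l$, of $\overline N_l$, and of the MLP on its normalized inputs. Put $R_l=1+f_l\bar c_l$. Call states \emph{admissible} if they arise from $X^{l^*}$ when the deep attention rows are replaced by arbitrary probability vectors on the visible positions. Let $\overline Q_{l,h}$, $\overline K_{l,h}$, and $V_{l,h}>0$ bound query, key, and value norms on admissible states. Bounds over the whole normalized domain suffice. Define
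\begin{align*}
 a^Q_{l,h}&=c_l\overline K_{l,h}\|W^Q_{l,h}\|/\sqrt d,&
 b_{l,h}&=c_l\|W^V_{l,h}\|+2V_{l,h}(a^Q_{l,h}+a^K_{l,h}),\\
 a^K_{l,h}&=c_l\overline Q_{l,h}\|W^K_{l,h}\|/\sqrt d,&
 K_l&=R_l\Bigl(1+\norm{O_l}\bigl(\textstyle\sum_h b_{l,h}^2\bigr)^{1/2}\Bigr).
\end{align*}
For a nonnegative array $\eta=(\eta_{l,h})$, set
\begin{equation}
 e_l(\eta)=2R_l\norm{O_l}\Bigl(\sum_hV_{l,h}^2\eta_{l,h}^2\Bigr)^{1/2},\qquad
 \mathcal B(\eta)=\sum_{l>l^*}e_l(\eta)\prod_{i>l}K_i,\qquad S=\mathcal B(\ind).
 \label{eq:scale}
\end{equation}
Theorem~6.2 of \citep{entroprefill} says that deleting a set $E$ changes every retained final state by at most $\mathcal B(\eta^{\rm ref})$, where $\eta^{\rm ref}_{l,h}=\max_{u\notin E}A^{l,h}_u(E)$. We measure errors in units of $S$, so error $\eps S$ is what that theorem gives when every discarded mass is at most $\eps$.

Finally, fix $\kappa\ge2$ such that, on admissible states, two logits in the same deep attention row differ by at most $\ln\kappa$. This adds no hypothesis, since it holds whenever $\ln\kappa\ge2\max_{l,h}\overline Q_{l,h}\overline K_{l,h}/\sqrt d$. It implies $A^{l,h}_{u,j}\le\kappa/u$.

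\subsection{Weighted runs, designs, and norms}

A weight vector $w\ge0$ is constant on each chunk and positive on protected positions. Its support is the retained set $R$. The \emph{weighted run} $Y$ starts from $X^{l^*}|_R$ and applies the deep blocks on $R$, adding $\ln w_j$ to every logit with key position $j$. The same $w$ serves all rows, heads, and deep layers. \emph{Plain deletion} is the case where $w$ is constant on $R$.

A \emph{design} consists of a partition of the positions into consecutive intervals $I_1,I_2,\ldots$, called strata, and a finitely valued random $w$ whose restrictions to the strata are independent. The network and the token sequence are fixed, and all probabilities refer to $w$.

Put $\Psi(x)=(e^{x^2}-1)/(e-1)$, and let $\norm{\xi}_\psi=\inf\{\sigma>0:\E\Psi(\xi/\sigma)\le1\}$ be the associated Orlicz norm. The norm of a constant is its absolute value, and
\begin{equation}
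 \norm\xi_{L^2}\le\norm\xi_\psi,\qquad
 \norm\xi_{L^4}\le\sqrt2\norm\xi_\psi,\qquad
 \Prb\bigl(|\xi|>\norm\xi_\psi\sqrt{\ln(e/\delta)}\bigr)\le\delta.
 \label{eq:orlicz}
\end{equation}
For random vectors these norms are applied to the Euclidean length. Both $\|\cdot\|_\psi$ and $\|\cdot\|_{L^4}$ satisfy
\begin{equation}
 \Bigl\|\bigl(\textstyle\sum_h\xi_h^2\bigr)^{1/2}\Bigr\|\le\bigl(\textstyle\sum_h\norm{\xi_h}^2\bigr)^{1/2},
 \label{eq:concat}
\end{equation}
by convexity of the exponential and by the triangle inequality in $L^2$, respectively.

A row has a pruned state only when it is retained. For a quantity attached to position $u$, we therefore condition on a value $\omega$ of the weights in the stratum of $u$, with $\omega_u>0$. We write $\|\cdot\|_{\psi,u}$ and $\|\cdot\|_{4,u}$ for the largest conditional norm over such $\omega$, and set them to zero if $u$ is never retained. For protected $u$, they dominate the unconditional norms.

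The proofs use one auxiliary object. For $0\le\theta\le\infty$, the \emph{pinned run} $Y^{[\theta]}$ is the weighted run in which retained rows $u\le\theta$ are reset to their reference states after every block. Its states are admissible, $Y^{[0]}=Y$, and $Y^{[\infty]}=X|_R$.

\section{Transformer Output Stability under Random Weights}

\subsection{An averaged softmax inequality}

The usual Lipschitz bound for softmax involves the largest logit change. The next lemma replaces that maximum by an average under the unperturbed row.

\begin{lemma}[Exponential tilting]
\label{lem:tilt}
Let $p$ be a probability vector and let $p'_j\propto p_je^{\zeta_j}$. Then
\begin{equation}
 \TV(p,p')=\tfrac12\norm{p-p'}_1\le\ln\sum_jp_je^{|\zeta_j|}.
 \label{eq:tilt}
\end{equation}
Consequently, $\Psi(\TV(p,p')/\sigma)\le\sum_jp_j\Psi(|\zeta_j|/\sigma)$ for $0<\sigma\le1$.
\end{lemma}
\begin{proof}
Let $\zeta^\pm$ be the positive and negative parts of $\zeta$. Put $Z_\pm=\sum_jp_je^{\zeta_j^\pm}$ and $G=\sum_jp_je^{|\zeta_j|}$, so that $Z_++Z_-=1+G$. Both $p_j$ and $p'_j$ are at least $p_je^{-\zeta_j^-}/Z_+$. Jensen's inequality gives
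\[
 1-\TV(p,p')=\sum_j\min\{p_j,p'_j\}\ge\frac1{Z_+Z_-}\ge\frac4{(1+G)^2}.
\]
For $G\ge1$ we have $1-4/(1+G)^2\le\ln G$, because the two sides agree at $G=1$ and $8/(1+G)^3\le1/G$. This proves~\eqref{eq:tilt}.

The map $y\mapsto\Psi((\ln y)/\sigma)$ is increasing on $[1,\infty)$. With $t=\ln y$, its second derivative has the sign of $1-t+2t^2/\sigma^2$, which is positive for $\sigma\le1$. Apply this map to $e^{\TV(p,p')}\le G$ and use Jensen's inequality.
\end{proof}

\subsection{Row defects and their propagation}

Fix a deep layer $l$, a head $h$, and a retained row $u$. Let $A_j$, $v_j$, and $o=\sum_jA_jv_j$ be the reference attention, values, and head output. With $\omega$ denoting the weights in the stratum of $u$, put
\[
 Z=\sum_jA_jw_j,\quad \overline Z=\E[Z\mid\omega],\quad
 \lambda=\min\{1,Z/\overline Z\},\quad
 \widehat p_j=\frac{A_jw_j}Z,\quad \widehat o=\sum_j\widehat p_jv_j.
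\]
The \emph{row defect} is
\begin{equation}
 \eta_{l,h,u}=\lambda\,\frac{\norm{\widehat o-o}}{2V_{l,h}}+1-\lambda,
 \qquad\text{so that}\qquad
 \frac{\norm{\widehat o-o}}{2V_{l,h}}\le\eta_{l,h,u}\le1.
 \label{eq:defect}
\end{equation}
It involves only the weights and one row of the reference run.

\begin{theorem}[Sub-Gaussian perturbation bound]
\label{thm:main}
For any design, put $\eta_{l,h}=\max_u\norm{\eta_{l,h,u}}_{\psi,u}$. Then
\begin{equation}
 \max_u\norm{X^L_u-Y^L_u}_{\psi,u}\le\mathcal B(\eta).
 \label{eq:main}
\end{equation}
The same bound holds for $Y^{[\theta]}$, with the maximum defining $\eta_{l,h}$ restricted to $u>\theta$.
\end{theorem}
\begin{proof}
Let $\Delta_j$ be the distance between the two states of a retained row $j$ on entering block $l$, and suppose $\norm{\Delta_j}_{\psi,j}\le\sigma$ for all $j$. We show that the corresponding bound after the block is $e_l(\eta)+K_l\sigma$. The initial distances vanish, so this recurrence proves~\eqref{eq:main}. By taking a limit we may assume $\sigma>0$. Pinned rows have no error. Fix an unpinned row $u$ and a head, condition on $\omega$, and omit the indices $l,h$.

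Let $p'$ be the weighted attention row formed from the reference query and the pruned keys. It is a tilt of $\widehat p$ with $|\zeta_j|\le a^K\Delta_j$. Passing from the reference query to the pruned query changes each logit by at most $a^Q\Delta_u$. By~\eqref{eq:tilt}, the pruned head output $\widetilde o$ satisfies
\[
 \norm{\widetilde o-\widehat o}\le2Va^Q\Delta_u+2V\TV(\widehat p,p')+c\|W^V\|\sum_j\widehat p_j\Delta_j.
\]
Since $\norm{\widetilde o-o}\le2V$, we also have $\norm{\widetilde o-o}\le\lambda\norm{\widetilde o-o}+2V(1-\lambda)$. Therefore
\begin{equation}
 \norm{\widetilde o-o}\le2V\eta_{l,h,u}+2Va^Q\Delta_u
 +2V\lambda\TV(\widehat p,p')+c\|W^V\|\,\lambda\sum_j\widehat p_j\Delta_j.
 \label{eq:head}
\end{equation}

We claim that every $j\le u$ satisfies
\begin{equation}
 \E[w_j\Psi(\Delta_j/\sigma)\mid\omega]\le\E[w_j\mid\omega],
 \label{eq:causal}
\end{equation}
where the product is zero if $w_j=0$. If $j$ lies in the stratum of $u$, this is the induction hypothesis. If $j$ lies in an earlier stratum, causality makes $(w_j,\Delta_j)$ independent of $\omega$. Conditioning on the stratum of $j$ then fixes $w_j$, and the induction hypothesis applies again. As $\lambda\widehat p_j\le A_jw_j/\overline Z$, inequality~\eqref{eq:causal} yields
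\[
 \E\Bigl[\lambda\sum_j\widehat p_j\Psi(\Delta_j/\sigma)\Bigm|\omega\Bigr]\le1.
\]

Convexity gives $\Psi(\lambda x)\le\lambda\Psi(x)$. By Jensen's inequality, $\lambda\sum_j\widehat p_j\Delta_j$ therefore has conditional $\psi$-norm at most $\sigma$. Likewise $\lambda\TV(\widehat p,p')$ has conditional $\psi$-norm at most $a^K\sigma$. This follows from Lemma~\ref{lem:tilt} if $0<a^K\sigma\le1$, from $\TV\le1$ if $a^K\sigma>1$, and from $p'=\widehat p$ if $a^K=0$. Thus~\eqref{eq:head} gives
\[
 \norm{\widetilde o-o}_{\psi,u}\le2V_{l,h}\eta_{l,h}+b_{l,h}\sigma.
\]
The distance at row $u$ after the block is at most
\begin{equation}
 R_l\Bigl(\Delta_u+\norm{O_l}\bigl(\textstyle\sum_h\norm{\widetilde o_h-o_h}^2\bigr)^{1/2}\Bigr).
 \label{eq:block}
\end{equation}
Equation~\eqref{eq:concat} and the triangle inequality complete the induction.
\end{proof}

For a deterministic deletion, $\lambda=1$. Writing $o$ as a mixture of its retained and deleted parts gives $\norm{\widehat o-o}\le2V_{l,h}A^{l,h}_u(E)$. Hence $\eta\le\eta^{\rm ref}$, and Theorem~\ref{thm:main} recovers Theorem~6.2 of \citep{entroprefill}. Under a random design, the defect can be small even when almost all attention mass is deleted.

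\subsection{Sampling defects}

We use the Bernstein form of an inequality of Pinelis \citep[Theorem~3.4]{pinelis1994}. If $\xi_r$ are independent centered Euclidean random vectors with $\norm{\xi_r}\le B$ and $\sum_r\E\norm{\xi_r}^2\le v$, then
\begin{equation}
 \Prb\Bigl(\Bigl\|\sum_r\xi_r\Bigr\|\ge x\Bigr)\le2\exp\Bigl(-\frac{x^2}{2v+2Bx/3}\Bigr).
 \label{eq:bernstein}
\end{equation}

\begin{lemma}[Defect of a stratified sample]
\label{lem:defect}
Fix $l,h,u$, condition on $\omega$, and write $\overline w_j=\E[w_j\mid\omega]$. Let $J\ge1$ bound the number of earlier strata containing random weights. In each such stratum, suppose that the positions with random weights have $\overline w_j\le1$, and that the sum $G_r$ of $A_jw_j$ over them is always at most $\gamma$. Suppose also that $\sum_jA_j|\overline w_j-1|\le4\gamma$. Then, with $\alpha=\min\{1,J\gamma\}$,
\[
 \norm{\eta_{l,h,u}}_\psi\le\min\bigl\{8\gamma+13\sqrt{\gamma\alpha},\ 14\sqrt\gamma\bigr\}.
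\]
\end{lemma}
\begin{proof}
The defect is at most one, so assume $\gamma<1/8$. Put $y_j=(v_j/V,1)/\sqrt2$, which has norm at most one, and $U=\sum_jA_j(w_j-\overline w_j)y_j$. The identity $\widehat o-o=\sum_jA_j(w_j-1)(v_j-\widehat o)$ gives
\[
 \frac{\norm{\widehat o-o}}{2V}\le\Bigl\|\sum_jA_j(w_j-1)y_j\Bigr\|\le4\gamma+\norm U.
\]
Also $\overline Z\ge1/2$ and $|Z-\overline Z|\le\sqrt2\norm U$, so $1-\lambda\le2\sqrt2\norm U$. Hence the defect is at most $4\gamma+\xi$, where $\xi=\min\{1,4\norm U\}$.

The vector $U$ is a sum of at most $J$ independent centered terms. Each has norm at most $2\gamma$, and their total second moment is at most $\sum_r\E G_r^2\le\gamma\alpha$. In particular $\xi\le8\alpha$. For $t\le8\alpha$, inequality~\eqref{eq:bernstein} gives $\Prb(\xi\ge t)\le2e^{-t^2/(75\gamma\alpha)}$, so this bound holds for every $t\ge0$. Integration gives
\[
 \E e^{\xi^2/(169\gamma\alpha)}-1\le\frac2{169/75-1}<e-1,
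\]
which proves the first bound. The second follows from the first if $\sqrt\gamma\le1/8$ and is trivial otherwise.
\end{proof}

EntroPrefill suggests controlling deep attention by a density ratio $\Gamma$ against a shallow probe measure $\mu$. Deleting a set of probe mass $q$ then costs at most $S\Gamma q$. When the ratio bound holds for all rows, sampling from the deleted set reduces this cost by an arbitrarily large factor.

\begin{corollary}[Sampling under a probe measure]
\label{cor:probe}
Let $E$ be a union of chunks with $\mu(E)=q$. Suppose $A^{l,h}_u(c)\le\Gamma\mu(c)$ for every deep reference row and every chunk $c\subseteq E$. For each integer $m\ge1$, there is a design that keeps the complement of $E$ and at most $2m$ chunks of $E$ and satisfies
\[
 \max_u\norm{X^L_u-Y^L_u}_{\psi,u}\le\frac{21\,S\,\Gamma q}{\sqrt m}.
\]
\end{corollary}
\begin{proof}
Lay the chunks of $E$ in order along $[0,q]$, with lengths $\mu(c)$, and cut this interval into $m$ equal cells. Keep the chunks that cross a cut, and all positions outside $E$, with weight one. Among the chunks contained in a cell, draw one with probability proportional to $\mu(c)$ and weight it by the inverse of that probability. Use independent draws and one stratum for each draw. Every weight has mean one, and Lemma~\ref{lem:defect} applies with $\gamma=\Gamma q/m$ and $J=m$. Each defect has norm at most $8\gamma+13\gamma\sqrt m\le21\Gamma q/\sqrt m$. Apply Theorem~\ref{thm:main}.
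\end{proof}

\section{Unconditional Guarantees}

\subsection{Transport of early errors}

If the budget does not grow with $T$, the first retained rows see few retained predecessors and can have large defects. We must bound how much of their error reaches the end of the prompt.

Call a design \emph{regular}, with marks $0=t_0<t_1<\cdots$, if $t_s\le2t_{s-1}$ for $s\ge2$ and the total weight of $I_s$ always lies between $t_s-t_{s-1}$ and $3(t_s-t_{s-1})$. The lower bound is not required for the last stratum. The following estimate is in the spirit of Hardy's inequality for running averages.

\begin{lemma}[Causal transport]
\label{lem:transport}
Consider a regular design, $0\le\theta\le\infty$, and $\tau\ge t_1$. Suppose that $\norm{\eta_{l,h,u}}_{4,u}\le\sqrt{\tau/t_s}$ whenever $u\in I_s$, $s\ge2$, and $u\le\theta$. Then, for every $s$ and every $u\in I_s$,
\[
 \bigl\|Y^L_u-Y^{[\theta],L}_u\bigr\|_{4,u}\le S\sqrt{(48\kappa)^{D-1}\tau/t_s}.
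\]
\end{lemma}
\begin{proof}
Put $S_{l^*}=0$ and $S_l=e_l(\ind)+K_lS_{l-1}$, so that $S_L=S$. We prove by induction that the bound after block $l$ is $S_l\sqrt{(48\kappa)^{l-l^*-1}\tau/t_s}$. Two outputs of one head differ by at most $2V_{l,h}$. By~\eqref{eq:block}, all distances after block $l$ are therefore at most $S_l$. This settles $s=1$.

Let $\Delta_j$ now be the distances between $Y$ and $Y^{[\theta]}$ on entering block $l$, and suppose $\norm{\Delta_j}_{4,j}\le\sigma/\sqrt{t_r}$ for $j\in I_r$. Fix $u\in I_s$ with $s\ge2$ and a head, and condition on $\omega$. Interpolate the logits and values of the two runs linearly. This gives weighted rows $p^t$, values $v^t_j$, and outputs $o^t$ for $t\in[0,1]$. The logit differences satisfy $|\zeta_j|\le a^Q\Delta_u+a^K\Delta_j$, and
\[
 \frac{d}{dt}o^t=\sum_jp^t_j(v^1_j-v^0_j)+\sum_jp^t_j\zeta_j(v^t_j-o^t).
\]
Put $\overline p=\int_0^1p^t\,dt$. The head outputs of the two runs differ by at most
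\begin{equation}
 2V\eta_{l,h,u}\ind\{u\le\theta\}+2Va^Q\Delta_u+\bigl(c\|W^V\|+2Va^K\bigr)\sum_j\overline p_j\Delta_j.
 \label{eq:transport-head}
\end{equation}
The first term appears because a pinned row uses $o$ in place of $\widehat o$.

The interpolated logits have range at most $\ln\kappa$, and row $u$ sees total weight at least $t_{s-1}\ge t_s/2$. Hence $\overline p_j\le w_j/x$, where $x=t_s/(2\kappa)$. For $j\in I_r$, put $\varphi_j=\max\{1,\sqrt{x/t_r}\}$. Comparing right-endpoint sums of decreasing functions with integrals gives
\begin{align*}
 \sum_j\overline p_j\varphi_j&\le1+\frac3x\int_0^x\bigl(\sqrt{x/t}-1\bigr)\,dt=4,\\
 \E\Bigl[\sum_j\overline p_j\Delta_j^4\varphi_j^{-3}\Bigm|\omega\Bigr]
 &\le\frac{3\sigma^4}x\int_0^\infty\min\{t^{-2},x^{-3/2}t^{-1/2}\}\,dt=\frac{9\sigma^4}{x^2}.
\end{align*}
The second line uses $\E[w_j\Delta_j^4\mid\omega]\le\E[w_j\mid\omega]\,\sigma^4/t_r^2$, which follows as in~\eqref{eq:causal}. By H\"older's inequality,
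\[
 \Bigl(\sum_j\overline p_j\Delta_j\Bigr)^4\le\Bigl(\sum_j\overline p_j\varphi_j\Bigr)^3\sum_j\overline p_j\Delta_j^4\varphi_j^{-3}.
\]
The conditional expectation of the left side is thus at most $576\sigma^4/x^2=(48\kappa)^2\sigma^4/t_s^2$. Substitute this in~\eqref{eq:transport-head} and use~\eqref{eq:block} and~\eqref{eq:concat}. The distance after the block has conditional $L^4$ norm at most $(e_l(\ind)\sqrt\tau+K_l\sigma\sqrt{48\kappa})/\sqrt{t_s}$, which completes the induction.
\end{proof}

\subsection{Weighted pruning}

The following rule samples at a constant rate up to a position $\theta$, and afterwards at a rate inversely proportional to position. It reads only the chunk boundaries.

\medskip
\noindent\textbf{Algorithm 1: Geometrically stratified pruning}
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt,topsep=4pt]
\item Fix an integer $M\ge1$ and $\delta\in(0,1]$, and put $\theta=T\sqrt\delta\,(48\kappa)^{1-D}$.
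\item Set $t_0=0$, $t_s=t_{s-1}+\lceil\max\{t_{s-1},\theta\}/M\rceil$, and $I_s=(t_{s-1},t_s]$.
\item Give weight one to protected positions and to chunks that meet more than one stratum.
\item Let $N_s$ be the total length of the chunks contained in $I_s$. Independently for each $s$ with $N_s>0$, draw one such chunk $c$ with probability $|c|/N_s$, give it weight $N_s/|c|$, and delete the others.
\item Run the deep blocks with these weights during prefill and decoding.
\end{enumerate}

\begin{theorem}[Unconditional stability of weighted pruning]
\label{thm:weighted}
Algorithm~1 retains at most
\[
 4M\bigl(1+(D-1)\ln(48\kappa)+\tfrac12\ln(1/\delta)\bigr)
\]
candidate chunks. For every prompt, every fixed continuation, and every position $u\ge T$,
\begin{gather}
 \E\norm{X^L_u-Y^L_u}^2\le(60S)^2\kappa/M,\label{eq:mse}\\
 \Prb\Bigl(\norm{X^L_u-Y^L_u}>60S\sqrt{\kappa\ln(e/\delta)/M}\Bigr)\le2\delta.\label{eq:tail}
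\end{gather}
In particular, $O(D\kappa\ln\kappa/\eps^2)$ chunks give root-mean-square error at most $\eps S$ for $0<\eps\le1$.
\end{theorem}
\begin{proof}
We have $t_M\ge\theta$ and $t_{M+i}\ge\theta(1+1/M)^i\ge\theta e^{i/(2M)}$. At most $2M(1+\ln(T/\theta))$ strata therefore meet $[T]$. Each accounts for at most one drawn chunk and one chunk crossing its right end. This gives the budget.

Every weight has mean one, and the total weight of a stratum equals its number of positions. Also $t_s-t_{s-1}\le\max\{t_1,t_{s-1}\}=t_{s-1}$ for $s\ge2$. Thus the design is regular. A stratum of length one has weight one. Any longer stratum meeting $[u]$ has length at most $2\max\{u,\theta\}/M$. Since $A_j\le\kappa/u$, Lemma~\ref{lem:defect} applies with $\gamma=(2\kappa/M)\max\{1,\theta/u\}$. Indeed, only the stratum of $u$ contributes to $\sum_jA_j|\overline w_j-1|$, and it contributes at most $2\gamma$. Hence
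\begin{equation}
 \norm{\eta_{l,h,u}}_{\psi,u}\le20\sqrt{(\kappa/M)\max\{1,\theta/u\}}.
 \label{eq:weighted-defect}
\end{equation}
Theorem~\ref{thm:main}, applied to the pinned run, gives
\begin{equation}
 \bigl\|X^L_u-Y^{[\theta],L}_u\bigr\|_{\psi,u}\le20S\sqrt{\kappa/M}.
 \label{eq:late}
\end{equation}

If $\theta\le M$, all positions up to $\theta$ have weight one, and $Y^{[\theta]}=Y$. Otherwise put $\tau=1600\kappa\theta/M\ge t_1$. Rows $u\in I_s$ with $s\ge2$ satisfy $u>t_s/2$, so~\eqref{eq:weighted-defect} and~\eqref{eq:orlicz} verify the hypothesis of Lemma~\ref{lem:transport}. A row $u\ge T$ has $t_s\ge T$. In either case, such a row satisfies
\begin{equation}
 \bigl\|Y^L_u-Y^{[\theta],L}_u\bigr\|_{4,u}\le40\,\delta^{1/4}S\sqrt{\kappa/M}.
 \label{eq:early}
\end{equation}
Adding~\eqref{eq:late} and~\eqref{eq:early} in $L^2$ proves~\eqref{eq:mse}. The tail bound in~\eqref{eq:orlicz} and Markov's inequality for the fourth moment prove~\eqref{eq:tail}. For the last statement, take $\delta=1$ and $M=\lceil3600\kappa/\eps^2\rceil$.
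\end{proof}

\begin{corollary}[Generated sequences]
\label{cor:generation}
Let the readout be $\Lambda$-Lipschitz into the logit $\ell_\infty$ norm, and let the constants be valid for all continuations of length less than $n$. Let $P$ and $P_w$ be the laws of $n$ tokens sampled from the full and pruned models, with $w$ drawn once by Algorithm~1. Then
\[
 \E\,\KL(P\,\Vert\,P_w)\le1800\,n\Lambda^2S^2\kappa/M.
\]
If each of the first $n$ greedy decisions of the full model has margin greater than $120\Lambda S\sqrt{\kappa\ln(e/\delta)/M}$, the pruned model makes the same $n$ decisions with probability at least $1-2n\delta$.
\end{corollary}
\begin{proof}
By the chain rule, the divergence is a sum of next-token divergences averaged over prefixes drawn from $P$. These prefixes are independent of $w$. If the logits change by $\zeta$, the next-token divergence is $\ln\sum_jp_je^{\zeta_j}-\sum_jp_j\zeta_j\le\norm\zeta_\infty^2/2$, by Hoeffding's lemma. Apply~\eqref{eq:mse} to each prefix. For greedy decoding, apply~\eqref{eq:tail} to the $n$ prefixes of the full model's output. Outside an event of probability $2n\delta$, each logit moves by less than half the margin, and the outputs agree by induction.
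\end{proof}

Proposition~6.1 of \citep{entroprefill} excludes a bound that depends only on shallow discarded attention when the later query--key maps are unrestricted. Theorem~\ref{thm:weighted} is consistent with it, because the budget depends on those maps through $\kappa$.

\subsection{Plain deletion}

An unconditional guarantee also exists when attention cannot be biased, but its budget is much larger.

\begin{theorem}[Unconditional stability of plain deletion]
\label{thm:deletion}
Let the integer $n_*$ bound every chunk length and the number of protected positions, including the continuation. For each integer $M\ge1$, there is a random plain deletion, depending only on $n_*$, $M$, and the chunk boundaries, that retains at most $4n_*M$ candidate tokens and satisfies
\[
 \norm{X^L_u-Y^L_u}_{L^4}\le6S\sqrt{(48\kappa)^D/M}\qquad(u\ge T).
\]
\end{theorem}
\begin{proof}
Scan the chunks in order, closing a bundle whenever it reaches $n_*$ tokens. This gives $B$ bundles with sizes in $[n_*,2n_*)$ and fewer than $n_*$ remaining tokens. If $B\le M$, retain everything. Otherwise put $g=\lfloor B/M\rfloor$ and form $J=\lfloor B/g\rfloor\in[M,2M]$ consecutive groups of $g$ bundles. Keep one uniformly random bundle from each group, independently. Delete the candidate tokens outside the groups, of which there are fewer than $2gn_*$. The budget follows.

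Give every retained position weight $g$, which does not change the run. End each stratum at the end of a group, except that the last stratum extends to the final position. The design is regular with $t_s=sgn_*$. For $u\in I_s$ with $s\ge2$, we have $u\ge t_s/2$, hence $A_j\le2\kappa/t_s$ and $G_r\le\gamma:=4\kappa/s$. The sum $\sum_{j\le u}|\overline w_j-1|$ receives at most $4gn_*$ from the current group, $gn_*$ from protected positions, and $2gn_*$ from tokens outside the groups. Thus $\sum_jA_j|\overline w_j-1|\le14\kappa/s\le4\gamma$.

Lemma~\ref{lem:defect} and~\eqref{eq:orlicz} give $\norm{\eta_{l,h,u}}_{4,u}^2\le1600\kappa/s$. Apply Lemma~\ref{lem:transport} with $\theta=\infty$ and $\tau=1600\kappa gn_*$. Rows $u\ge T$ lie in $I_J$, and $J\ge M$, so the stated bound follows.
\end{proof}

\section{Matching Lower Bounds}
\label{sec:lower}

In this section $\kappa\ge2$ is an integer, chunks are single tokens, and only position $T$ is protected. The error is $\norm{X^L_T-Y^L_T}$, and the deep blocks are numbered $1,\ldots,D$. In every construction the error appears in one coordinate, so it is also a logit error for a readout with $\Lambda=1$.

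\subsection{Networks that measure their own attention error}

Fix tables of logits $z^l_{uj}\in[0,\ln\kappa]$ and test vectors $y^l_j\in\mathbb R^T$ with $\|y^l_j\|\le1$. Let $A^l$ be the causal softmax of $z^l$. Put $\phi(x)=\sqrt3\,\E|\langle\chi,x\rangle|$, where $\chi$ is uniform on $\{-1,1\}^T$. The second and fourth moments of $\langle\chi,x\rangle$ and H\"older's inequality give $\norm x\le\phi(x)\le\sqrt3\norm x$. For a run with attention rows $\widetilde A^l_u$, define
\[
 \rho^l_u=\phi\Bigl(\sum_j(\widetilde A^l_{uj}-A^l_{uj})y^l_j\Bigr).
\]

\begin{lemma}[Realization]
\label{lem:realize}
For any such tables, there are a prompt and a single-head network with logits $z^l$ and $S\le4\cdot9^D$ that has state coordinates $\alpha^1,\ldots,\alpha^D$ satisfying, in every run,
\[
 \alpha^l_u=\rho^l_u+\sum_j\widetilde A^l_{uj}\alpha^{l-1}_j,\qquad\alpha^0=0.
\]
These coordinates are nonnegative and vanish in the reference run, so the error is at least $\alpha^D_T$.
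\end{lemma}

Appendix~\ref{app:realize} gives the construction. Below, unspecified logits and test vectors are zero.

\subsection{Plain deletion needs an exponential budget}

\begin{theorem}[Lower bound for plain deletion]
\label{thm:lower-deletion}
Let $D\ge1$ and $0<\eps\le108^{-D}/4$. There are a network and a prompt on which every plain deletion with error at most $\eps S$ has
\[
 |R|\ge\frac1{8\eps^2}\Bigl(\frac\kappa{35000}\Bigr)^D.
\]
\end{theorem}
\begin{proof}
Put $\eps'=108^D\eps$, $n_0=\lfloor1/(2\eps'^2)\rfloor$, $n_l=(2\kappa)^ln_0$, and $T=n_D$. For $l\ge1$, let $C_l=(n_l/2,n_l]$. In block $l$, every row has logit $\ln\kappa$ on $[n_{l-1}]$. All positions after $n_{l-1}$ share one unit test vector. If $l\ge2$, the positions in $C_{l-1}$ share a second one. If $l=1$, each position in $[n_0]$ has its own. Distinct test vectors are orthogonal. Apply Lemma~\ref{lem:realize}.

A row $u\in C_l$ has $\kappa n_{l-1}<u\le2\kappa n_{l-1}$. In the reference run, it gives mass at least $1/(3n_{l-1})$ to each position of $[n_{l-1}]$. It gives total mass at least $(\kappa-1)/(2\kappa-1)\ge1/3$ to the later positions.

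Suppose $R$ has error at most $\eps S$, and write $m_l=|R\cap[n_l]|$. We show by downward induction that for each $l\ge1$ some retained $u\in C_l$ satisfies
\begin{equation}
 \alpha^l_u\le\frac{\eps'}{3\cdot12^{l-1}}\le\frac1{12}.
 \label{eq:good}
\end{equation}
For $l=D$, take $u=T$. Given such a $u$ with $l\ge2$, its reference mass on $C_{l-1}$ is at least $1/6$. Since $\rho^l_u\le1/12$, its pruned mass there is at least $1/12$. Some retained $u'\in C_{l-1}$ therefore has $\alpha^{l-1}_{u'}\le12\alpha^l_u$, as required.

A row satisfying~\eqref{eq:good} also gives pruned mass at least $1/4$ to positions after $n_{l-1}$. Under plain deletion this mass is at most $m_l/(\kappa m_{l-1}+m_l)$, so $m_l\ge\kappa m_{l-1}/3$. For $l=1$, each deleted position of $[n_0]$ contributes an orthogonal error component. Thus $\sqrt{n_0-m_0}/(3n_0)\le\eps'/3$, which gives $m_0\ge n_0/2\ge1/(8\eps'^2)$. Hence $|R|=m_D\ge(\kappa/3)^D/(8\eps'^2)$, and $3\cdot108^2<35000$.
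\end{proof}

Theorem~\ref{thm:deletion} with $n_*=1$ gives the matching upper bound. The worst-case budget for plain deletion thus lies between $(c\kappa)^D/\eps^2$ and $(C\kappa)^D/\eps^2$ for absolute constants $c,C>0$.

\subsection{The weighted budget is optimal}

A \emph{shallow rule} chooses a retained set and weights, possibly at random, from the prompt, the first $l^*$ blocks, and the numerical constants of Section~2. It has no other access to the deep blocks. This class contains Algorithm~1 and every rule based on attention scores or entropies in the first $l^*$ blocks.

\begin{theorem}[Lower bounds for weighted pruning]
\label{thm:lower-weighted}
There is an absolute constant $c>0$ such that the following hold for $D\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item Let $\kappa\ge64D^2$ and $0<\eps\le c/D$. There are a prompt and a finite family of networks with common shallow blocks and constants such that every shallow rule with $\E|R|\le cD\kappa\ln\kappa/\eps^2$ has, on some member, error greater than $\eps S$ with probability at least $1/2$.
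\item Let $0<\eps\le c/\sqrt{\kappa\ln\kappa}$. There are a network and a prompt on which every retained set with $|R|\le c\kappa\ln\kappa/\eps^2$ has error greater than $\eps S$. This holds for all weights, even if they vary with the row and the layer.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use one layout, with integer parameters $n$ and $p$. Its division into separately addressable classes follows the idea of the single-layer bound in \citep{chen2026}. The prompt consists of segments $s=0,\ldots,p-1$ and a final position $T$. Segment $s$ has $2^s\kappa n$ \emph{sources} followed by $2^s\kappa n$ \emph{readers}, and it ends before position $2^{s+2}\kappa n$. Divide it into $\kappa$ classes, each with $2^sn$ sources and $2^sn$ readers. The sources of a class carry $n$ labels, each used $2^s$ times. In block~1, sources have orthonormal test vectors indexed by class and label.

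Say that a reader \emph{addresses} a class of its segment if its block-1 logits are $\ln\kappa$ on the sources of that class. Each label of the class then receives reference mass at least
\[
 \frac{2^s\kappa}{2^s\kappa n+2^{s+2}\kappa n}=\frac1{5n}.
\]
Call a class \emph{depleted} if at most $n/2$ of its sources are retained. At least $n/2$ of its labels are then absent. For all weights, a retained reader addressing a depleted class therefore has
\begin{equation}
 \rho^1_u\ge\frac{\sqrt{n/2}}{5n}\ge\rho_0:=\frac1{8\sqrt n}.
 \label{eq:depleted}
\end{equation}

\emph{Part (i).} Put $H=\lfloor\log_2(\kappa/(4D))\rfloor\ge\frac12\log_2\kappa$, $p=(D-1)H$, and $n=\lfloor(1400\eps)^{-2}\rfloor$. For small $c$ we have $n\ge D^2$. The family has one network for each class in each segment $s\le(D-1)(H-1)$. The number $J$ of these target classes is at least $D\kappa\log_2\kappa/8$.

In the network for a target class in segment $s$, every reader of that segment addresses the target. Block~1 writes the scalar
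\begin{equation}
 \beta^1_u=\bigl[\rho_0\ind\{u\text{ is a reader of segment }s\}-\rho^1_u\bigr]_+.
 \label{eq:signal}
\end{equation}
Choose $s=s_1<s_2<\cdots<s_D=p$ with steps at most $H$, and regard $T$ as the only reader of segment $p$. Block $l\ge2$ has logit $\ln\kappa$ on the readers of segment $s_{l-1}$ and writes
\begin{equation}
 \beta^l_u=D\sum_j\widetilde A^l_{uj}\beta^{l-1}_j.
 \label{eq:relay}
\end{equation}
Appendix~\ref{app:realize} realizes these networks with a common prompt, common constants, and $S\le60D^{D-1}$.

In the reference run, $\beta^1=\rho_0$ on the readers of segment $s$. In block $l\ge2$, a reader of segment $s_l$ gives mass at least $1-2^{H+2}/\kappa\ge1-1/D$ to the readers of segment $s_{l-1}$. Hence $\beta^D_T\ge\rho_0D^{D-1}/e$. If the target is depleted, then~\eqref{eq:depleted} makes $\beta^1$ vanish on all retained rows, so the pruned value of $\beta^D_T$ is zero. The error is then at least $S/(480e\sqrt n)>\eps S$.

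A shallow rule has the same distribution on every member of the family. If $\E|R|\le Jn/4$, some target class has at most $n/4$ retained sources in expectation. By Markov's inequality, it is depleted with probability at least $1/2$. This proves~(i).

\emph{Part (ii).} Put $p=\lfloor\log_2\kappa\rfloor$, let $J=p\kappa$ be the number of classes, and put $n=\lfloor(21000\eps)^{-2}\rfloor$. For small $c$ we have $n\ge J$. Every reader addresses its own class. In block~2, row $T$ has logit $\ln(\kappa2^{-s})$ on the readers of segment $s$, and readers have orthonormal test vectors indexed by class. Apply Lemma~\ref{lem:realize} with two blocks and let any further blocks be the identity. Then $S\le324$.

In row $T$ of block~2, the readers of each class have unnormalized reference mass $\kappa n$. All other positions together have at most $\kappa^2n\le J\kappa n$. The readers of each class thus receive mass at least $1/(2J)$. If $|R|\le Jn/4$, at least half the classes are depleted, and their readers have reference mass at least $1/4$. By Cauchy--Schwarz, their pruned mass is at least $1/4-\sqrt J\rho^2_T$. Either $\rho^2_T\ge1/(8\sqrt J)$, or this mass is at least $1/8$ and~\eqref{eq:depleted} gives $\alpha^2_T\ge\rho_0/8$. In both cases $\alpha^2_T\ge1/(64\sqrt n)>\eps S$.
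\end{proof}

By~\eqref{eq:mse} and Markov's inequality, Algorithm~1 attains error $\eps S$ with probability at least $3/4$ using $O(D\kappa\ln\kappa/\eps^2)$ tokens. Part~(i) matches this in all three parameters. Part~(ii) shows that, at fixed depth and small $\eps$, knowledge of the entire reference run improves the worst-case budget by at most a constant factor.

\section{Scope and Limitations}

The guarantees of Section~4 are unconditional in the sense that they use only norm and Lipschitz bounds of the network. Their numerical value may still be poor. The scale $S$ contains the same Lipschitz products as the EntroPrefill bound, and $\kappa$ is exponential in the logit range, so the budget can exceed the length of a practical prompt. Section~\ref{sec:lower} shows that the dependence on $\kappa$ is unavoidable in the worst case. It does not show that attention-guided selection is useless on trained models; Corollary~\ref{cor:probe} describes one way to use a reliable probe.

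The probability statements hold for each fixed continuation or on average over the model's own output. They do not cover a continuation chosen adversarially after $w$ is revealed. The lower bounds use widths that grow with $\kappa$ and $1/\eps$, and they evaluate the constants on admissible states. They therefore establish optimality among width-independent bounds stated in terms of $S$, $D$, and $\kappa$. We have not determined whether the factor $D$ is necessary for weighted rules that inspect the deep blocks.

\section{Conclusion}

The EntroPrefill perturbation bound holds, with unchanged constants, when discarded mass is replaced by the sub-Gaussian norm of a sampling defect. Combined with a bound on the transport of early errors, this gives output guarantees that require no knowledge of deep attention and extend to generated sequences. The worst-case budget is of order $D\kappa\ln\kappa/\eps^2$ for shallow rules with one attention bias per chunk, and of order $\kappa^D/\eps^2$ at fixed depth for plain deletion.

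\appendix
\section{Realization of the Lower-Bound Networks}
\label{app:realize}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Take identity normalizers, and give the first $l^*$ blocks zero output maps. The state of token $u$ consists of a position part $\Pi\mathbf e_u\in\mathbb R^T$, where $\mathbf e_u$ is a standard basis vector, together with $D$ registers in $\mathbb R^T$ and the scalars $\alpha^1_u,\ldots,\alpha^D_u$. Registers and scalars start at zero, and the position part never changes. Any fixed table indexed by $u$ is a linear function of the position part, with operator norm $O(1/\Pi)$ as $\Pi\to\infty$.

Use head dimension $d=T+1$. In block $l$, the query of row $u$ is the tabulated vector $\sqrt d\,(z^l_{uj})_j$ and the key of row $j$ is $\mathbf e_j$, both padded with zeros. The value is $(y^l_j,\alpha^{l-1}_j)$. The output map has norm one and adds the two parts of the head output to register $l$ and to $\alpha^l_u$. The MLP subtracts the tabulated vector $\sum_jA^l_{uj}y^l_j$ from register $l$, applies $\phi$, and adds the result to $\alpha^l_u$. The function $\phi$ is a $\sqrt3$-Lipschitz ReLU network with one hidden layer, because $|t|=[t]_++[-t]_+$. This gives the stated recurrence.

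On admissible states, $0\le\rho^l_u\le2\sqrt3$, so we may take $V_l=4l$. As $\Pi\to\infty$, we have $a^Q_l,a^K_l=O(1/\Pi)$, $\|W^V_l\|\le1+O(1/\Pi)$, and $f_l\le\sqrt3+O(1/\Pi)$. For large $\Pi$ it follows that $b_l\le2$, $R_l\le3$, and $K_l\le9$. Hence $S\le\sum_{l=1}^D24\,l\,9^{D-l}\le4\cdot9^D$.
\end{proof}

For Theorem~\ref{thm:lower-weighted}(i), use the same states with scalars $\beta^l$ in place of $\alpha^l$. The input states do not depend on the target, and one large $\Pi$ serves the whole finite family. Block~1 has the attention described above, with $V_1=1$. Its MLP computes~\eqref{eq:signal} with a second ReLU layer, reading the indicator from the position part. Thus $R_1\le3$ and $e_1(\ind)\le6$.

Block $l\ge2$ has value $\beta^{l-1}_j$, an output map of norm $D$, and zero MLP, which gives~\eqref{eq:relay}. We may take $R_l=1$ and $V_l=D^{l-2}\rho_0$, so $e_l(\ind)=2D^{l-1}\rho_0$. For large $\Pi$, $K_l\le D+2$. All these bounds are uniform in the target, and we use common bounds for the whole family. Since $\rho_0\le1/D$ and $(1+2/D)^D\le e^2$,
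\[
 S\le e^2D^{D-1}(6+2D\rho_0)\le60D^{D-1}.
\]

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{3pt}
\bibitem{fu2024} Q. Fu et al. LazyLLM: Dynamic token pruning for efficient long context LLM inference. 2024. \url{https://arxiv.org/abs/2407.14057}.
\bibitem{long2025} L. Long et al. SlimInfer: Accelerating long-context LLM inference via dynamic token pruning. 2025. \url{https://arxiv.org/abs/2508.06447}.
\bibitem{entroprefill} Inbasekaran S. EntroPrefill: R\'enyi-guided context pruning with conditional stability guarantees for retrieval-augmented generation. 2026. \url{https://arxiv.org/abs/2610.09757}.
\bibitem{chen2026} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Attention under bounded key--query similarity: Space complexity and transformer anisotropy. 2026. \url{https://arxiv.org/abs/2610.35020}.
\bibitem{liberty2026} E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. 2026. \url{https://arxiv.org/abs/2605.05602}.
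\bibitem{cohen2026} O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. 2026. \url{https://arxiv.org/abs/2609.06327}.
\bibitem{gong2026} A. Gong, A. M. Carrell, R. Dwivedi, and L. Mackey. Express language modeling. 2026. \url{https://arxiv.org/abs/2606.10944}.
\bibitem{horvitz1952} D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. Journal of the American Statistical Association, 47(260):663--685, 1952.
\bibitem{xie2026} P. Xie and A. Alanwar. Error certificates for KV-cache eviction via randomized design. 2026. \url{https://arxiv.org/abs/2607.21475}.
\bibitem{geh2026} R. Geh, A. Chen, D. Israel, A. Grover, and G. Van den Broeck. A probabilistic interpretation of KV cache eviction. 2026. \url{https://arxiv.org/abs/2608.28293}.
\bibitem{bolya2023} D. Bolya et al. Token merging: Your ViT but faster. ICLR, 2023. \url{https://arxiv.org/abs/2210.09461}.
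\bibitem{bohbot2025} L. Bohbot, C. Letrouit, G. Peyr\'e, and F.-X. Vialard. Token sample complexity of attention. ICML, 2026. \url{https://arxiv.org/abs/2512.10656}.
\bibitem{chaos2026} S. Chen, Z. Lin, K. Liu, and P. Rigollet. Propagation of chaos in contextual flow maps. 2026. \url{https://arxiv.org/abs/2605.16747}.
\bibitem{izzo2025} Z. Izzo, E. Nichani, and J. D. Lee. Quantitative bounds for length generalization in transformers. 2025. \url{https://arxiv.org/abs/2510.27015}.
\bibitem{pinelis1994} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 22(4):1679--1706, 1994.
\end{thebibliography}
\end{document}
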